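\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Trading Space for Time: High-Frequency Limits on the Transfer of Degrees of Freedom by Static Passive Media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the electromagnetic signals which can be passed, with vanishing loss, from one bounded region of space-time to another. The environment may be any static passive linear medium which keeps a fixed distance from both terminals. At high frequency and fixed fractional bandwidth, the count is given by an optimal transport problem for light rays. Any one lossless dielectric attains it, if the size of the medium, the delay and the separation of the terminals are unrestricted. For two spheres the count is proportional to the common volume of two capsules, so regions of equal dimensionality are in general not interchangeable. In the same limit we find the capacity of the best environment at signal-to-noise ratios up to 5.9\,dB, and the best mutual information under uniform power to within 14.8\,dB at every ratio.
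\end{abstract}

\section{Introduction}

Hanlen and Abhayapala~\cite{HA} extended Shannon's $2WT$ count~\cite{Shannon} to wavefields in a sphere of radius $R$, observed for time $T$ in the band $[F-W,F+W]$. Their count grows like $WTR^2(F^2+W^2/3)$, and they offered it as a rule for exchanging the four parameters. Related counts appear in~\cite{Poon,Bashar,Franc}.

A communication link involves two regions and the environment between them. The mutual information example of~\cite{HA} takes identical terminals and postulates scattering which couples all their modes. When the terminals differ, the environment must itself perform the exchange. Experiments show that multiple scattering can convert spatial degrees of freedom into temporal ones~\cite{Lemoult}. We ask how far this can go.

\begin{quote}
\emph{A transmitter occupies one region of space-time and a receiver another. Over all static passive environments, how many signals can be delivered intact, and how much information can be carried?}
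\end{quote}

For a given environment at one frequency, the total coupling obeys a sum rule~\cite{Miller00} and the number of channels is estimated by mutual shadow areas~\cite{GB,CMG}. Bounds over classes of environments include brightness theorems~\cite{ZHM} and limits for a given material and design volume~\cite{Molesky}. These treat time-harmonic fields or a fixed set of ports, and do not involve the durations of the two regions.

On the constructive side, phase masks and Fourier transforms generate every unitary map of a pixellated monochromatic beam~\cite{Morizur}. Networks of ideal components perform any linear operation~\cite{Miller13}, and designs for several wavelengths have been found numerically~\cite{Li}. To attain our bound we prove such a result for the full Maxwell equations over a continuous band.

Section~\ref{S:dim} sets out the model and the main result, Theorem~\ref{thm:main}. Section~\ref{S:ex} evaluates it in two examples. Section~\ref{S:mi} treats mutual information and Section~\ref{S:end} concludes. The appendices contain the operator tools and all proofs.

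\section{Dimensionality}\label{S:dim}

Choose units with $c=1$. In a non-magnetic medium of permittivity $\epsilon(x)$ the field $\Psi=(\bE,\bH)$ satisfies
\begin{equation}\label{E:maxwell}
M\partial_t\Psi+A(\nabla)\Psi=0,\qquad M=\operatorname{diag}(\epsilon,1),
\end{equation}
where $A(\xi)(\bE,\bH)=(-\xi\times\bH,\,\xi\times\bE)$. Let $U_0(t)$ be the vacuum evolution on $L^2(\RR^3;\CC^6)$, and $\mc H$ the subspace of positive-frequency fields. Let $\Pi$ project onto the band $[F-W,F+W]$. The number of in-band modes per unit volume is
\begin{equation}
\nu=16\pi W\,(F^2+W^2/3).
\end{equation}
Throughout, $F\to\infty$ with $W/F\in(0,1]$ fixed.

The terminals are fixed measurable sets $Z_1,Z_2\subset\{|x|+|t|\le a\}$, each in its own coordinates. Write $Z_i(t)$ for the section at time $t$, and put
\begin{equation}
Q_i=\Pi\int U_0(-t)\,1_{Z_i(t)}\,U_0(t)\,dt\;\Pi .
\end{equation}
Then $\langle f,Q_if\rangle$ is the integral of $|\Psi|^2$ over $Z_i$ for the in-band field with initial value $f$. The leading eigenvectors are the fields best observed in $Z_i$. By duality they are also those best radiated by electric and magnetic currents in $Z_i$. Fix a threshold $\mu>0$. The \emph{signal space} of terminal $i$ is the range of the spectral projection $P_i=1_{(\mu,\infty)}(Q_i)$.

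Place the transmitter at $0$ and the receiver at any point $d$. Fix $R_0\ge5a$. An \emph{environment} is a contraction semigroup $U(t)$, on a Hilbert space containing $L^2(\RR^3;\CC^6)$, which is free near the terminals. This means
\begin{equation}\label{E:free}
U(t)f=U_0(t)f,\qquad U(t)^*f=U_0(-t)f
\end{equation}
whenever $f$ is supported within $R_0-t$ of $0$ or of $d$. Loss, dispersion and non-reciprocity are allowed, and the environment may depend on $F$. With $\mathrm T_d$ the translation by $d$, and any delay $\tau\ge0$, the channel is
\begin{equation}
H=P_2KP_1,\qquad \langle g,Kf\rangle=\langle \mathrm T_dg,U(\tau)f\rangle
\end{equation}
for $f,g\in\mc H$. Its squared singular values $\sigma_n^2\le1$ are the \emph{gains}. Suprema over environments include $d$ and $\tau$.

Fix also any $\epsilon_g>1$. A \emph{dielectric environment} is given by \eqref{E:maxwell}, acting on $M^{1/2}\Psi$, with $\epsilon=\epsilon_g$ on a bounded set outside the two balls of radius $R_0$ and $\epsilon=1$ elsewhere.

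\begin{problem}
For $0<\eta<1$, find the largest number $\mc D_{12}(\eta)$ of gains $\sigma_n^2\ge\eta$ which any environment provides, in particular as $\eta\to1$.
\end{problem}

The answer is stated in terms of rays. Let $\Gamma$ be the set of directed lines $\gamma=(b,\theta)$, with $|\theta|=1$ and $b\perp\theta$, carrying the measure $d\gamma=db\,d\theta/4\pi$. The \emph{ray} $(\gamma,s)\in\Gamma\times\RR$ is at $b+(s+t)\theta$ at time $t$. Let $q_i(\gamma,s)$ be the time it spends in $Z_i$, and put
\begin{equation}
\Omega_i=\{(\gamma,s):q_i(\gamma,s)>\mu\}.
\end{equation}
We assume that $\{q_i=\mu\}$ has measure zero, which excludes only countably many $\mu$. The count for one terminal is of standard Szeg\H{o} type~\cite{Landau}.

\begin{lemma}[One terminal]\label{lem:dim}
$\operatorname{rank}P_i=\nu\,(|\Omega_i|+o(1))$.
\end{lemma}

A \emph{plan} is a measure $m(d\gamma,d\gamma',dr)$ on $\Gamma\times\Gamma\times\RR$ whose two marginals on $\Gamma$ are at most $d\gamma$. It sends the line $\gamma$ to the line $\gamma'$ with time shift $r$. Let $G_m$ be the image of $m\otimes ds$ under
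\[
(\gamma,\gamma',r,s)\mapsto\big((\gamma,s),(\gamma',s+r)\big),
\]
and define
\begin{equation}\label{E:T}
\mc T=\sup_m\,G_m(\Omega_1\times\Omega_2).
\end{equation}
Thus each line carries a time window at each terminal. We pair the lines, slide each pair of windows to its best overlap, and maximize the total overlap.

\begin{theorem}[Transferable dimensionality]\label{thm:main}
Under the assumptions above, the supremum over environments satisfies
\begin{equation}\label{E:sum}
\sup\sum_n\sigma_n^2=\nu\,(\mc T+o(1)),
\end{equation}
and for every $0<\eta<1$
\begin{equation}\label{E:count}
\mc T\le\liminf\frac{\mc D_{12}(\eta)}{\nu}\le\limsup\frac{\mc D_{12}(\eta)}{\nu}\le\frac{\mc T}{\eta}.
\end{equation}
Dielectric environments attain the lower bounds.
\end{theorem}

So $\nu\mc T$ is the number of lossless channels. Resonance and multiple scattering cannot raise the total gain above what a rearrangement of rays achieves. The lower bounds rest on the next result, which involves no high-frequency limit.

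\begin{theorem}[Synthesis]\label{thm:synth}
Let $K_0$ be a contraction on $\mc H$ which commutes with all $U_0(t)$. Let $P$ be a finite-rank orthogonal projection on $\mc H$ and $\delta>0$. For any $\epsilon_g>1$ and $R_0$, there are $d$, $\tau$ and a dielectric environment with $\|P(K-K_0)P\|<\delta$.
\end{theorem}

Such a $K_0$ is an arbitrary measurable family of passive channel matrices, one for each frequency. We give no bound on the size of the medium or the fineness of its structure.

\subsection{Convex Regions and Spheres}

Let $C(R,T)\subset\RR^3$ be the \emph{capsule} of points within distance $R$ of a segment of length $cT$. All capsules have the same centre and axis.

\begin{corollary}\label{cor}
If $Z_1,Z_2$ are convex, the window of $\Omega_i$ on each line is an interval, of length $\ell_i(\gamma)$ say, and
\begin{equation}\label{E:convex}
\mc T=\int_0^\infty\min_{i=1,2}\big|\{\gamma:\ell_i(\gamma)>u\}\big|\,du .
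\end{equation}
If $Z_i$ is a solid sphere of radius $R_i>0$ used for time $T_i>0$, and $C_i=C(R_i,T_i)$, then as $\mu\to0$
\begin{equation}\label{E:capsule}
|\Omega_i|\to\vol C_i,\qquad \mc T\to\vol(C_1\cap C_2).
\end{equation}
The transferable fraction $\mc T/|\Omega_1|$ tends to $1$ if and only if
\begin{equation}\label{E:order}
R_1\le R_2\quad\text{and}\quad 2R_1+cT_1\le2R_2+cT_2 .
\end{equation}
\end{corollary}

Lossless exchange therefore runs in one direction. A receiver may listen for $\Delta T$ less than the transmitter sends if its radius is larger by $c\Delta T/2$. No amount of listening time makes up for a smaller radius.

\section{Examples}\label{S:ex}

Both examples use the limit $\mu\to0$. If $R_2\le R_1$ and $cT_2\ge cT_1+2R_1$, then \eqref{E:capsule} equals
\[
\pi R_2^2\,cT_1+\tfrac43\pi\big[R_1^3-(R_1^2-R_2^2)^{3/2}\big].
\]
Take $R_1=1$\,m, $T_1=1\,\mu$s, $R_2=0.1$\,m and $T_2=100\,\mu$s. The capsules have volumes $947\,\mathrm m^3$ and $942\,\mathrm m^3$, so the dimensionalities nearly agree. Their common volume is $9.5\,\mathrm m^3$. Only one signal in a hundred can be delivered intact, and the average gain is at best about $-20$\,dB.

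Next let two spheres of the same radius $R$ be active on schedules $S_1,S_2\subset\RR$, each a finite union of intervals. Every nonempty window is the reflected schedule, widened by at most $R$ on each side. Hence as $R\to0$
\[
\mc T/(\pi R^2)\to\max_r|(S_1+r)\cap S_2| .
\]
For total gain, no static environment reconciles two schedules better than a single delay does.

\section{Mutual Information}\label{S:mi}

Add white complex Gaussian noise of unit variance per receiver dimension. Let $\mc C^*(\mc E)$ be the supremum of $\log\det(I+H\Sigma H^*)$ over environments and input covariances with $\tr\Sigma\le\mc E$. For uniform power, as used in~\cite{HA}, let
\[
\mc I^*(\rho)=\sup\,\log\det(I+\rho H^*H).
\]
Define
\begin{multline}\label{E:J}
\mc J(\rho)=\sup_m\inf_{\alpha_1,\alpha_2\ge0}\Big\{\int_{\Omega_1}\alpha_1+\int_{\Omega_2}\alpha_2\\
+\rho\int_{\Omega_1\times\Omega_2}e^{-\alpha_1-\alpha_2}\,dG_m\Big\},
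\end{multline}
where $\alpha_i$ is an integrable function on $\Omega_i$. Let $\rho_*\approx3.92$ (5.9\,dB) be the positive root of $(1+\rho)\log(1+\rho)=2\rho$. This constant is familiar from line-of-sight MIMO~\cite{Do}.

\begin{theorem}[Best environment]\label{thm:mi}
Make the assumptions of Theorem~\ref{thm:main}, with $|\Omega_1|,|\Omega_2|>0$.
\begin{enumerate}
\item[(a)] For fixed $0<\rho\le\rho_*$,
\[
\mc C^*(\rho\nu\mc T)=\nu\mc T\log(1+\rho)+o(\nu).
\]
\item[(b)] For every fixed $\rho>0$,
\[
\mc J(\rho/30)-o(1)\le\mc I^*(\rho)/\nu\le\mc J(\rho)+o(1).
\]
\item[(c)] $\mc J(\rho)=\min_i|\Omega_i|\,\log\rho+O(1)$ as $\rho\to\infty$.
\end{enumerate}
Dielectric environments attain the lower bounds in (a) and (b).
\end{theorem}

In (a) an optimal environment rearranges rays. The lower bound in (b) uses dense Gaussian scattering whose power-delay profile is a plan, so such scattering is always within 14.8\,dB of the best. By (c) it eventually opens every dimension of the smaller terminal. By \eqref{E:sum}, the average gain of those dimensions is asymptotically at most $\mc T/\min_i|\Omega_i|$.

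\section{Conclusion}\label{S:end}

At high frequency, and with remote static passive scatterers, a link has two dimensionalities. The smaller terminal count gives the best high-power slope of mutual information. The transport value $\nu\mc T$ gives the number of lossless channels and the low-power capacity, and can be far smaller. The exact capacity above 5.9\,dB, and the least size of an optimal environment, remain open.

\appendices

\section{Operator Material}

Fourier transforms are unitary, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. For $v\perp\theta$ put $\iota_\theta v=(v,\theta\times v)/\sqrt2$. These vectors form the eigenspace of the symmetric matrix $A(\theta)$ for the eigenvalue $1$.

\begin{definition}[Patterns]
The \emph{pattern} and \emph{waveform} of $f\in\mc H$ are
\begin{align*}
\hat p(\omega,\theta)&=-\ii\omega\,\iota_\theta^*\hat f(\omega\theta),\\
p(s,\theta)&=(2\pi)^{-1/2}\int_0^\infty\hat p(\omega,\theta)e^{\ii\omega s}\,d\omega .
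\end{align*}
A \emph{multiplier} is an operator acting separately at each $\omega$.
\end{definition}

The map $f\mapsto\hat p$ is unitary and turns $U_0(t)$ into $e^{-\ii\omega t}$. So the multipliers on $\mc H$ are the operators commuting with $U_0$. Stationary phase gives the usual far-field formula~\cite{LP}: in $L^2$, as $t\to\infty$,
\begin{equation}\label{E:far}
(U_0(t)f)(r\theta)=r^{-1}\iota_\theta\,p(r-t,\theta)+o(1).
\end{equation}

\begin{definition}[Packets]
Fix $\varphi\in C_c^\infty(\RR^3)$ of unit norm. Let $e_\sigma(\theta)$, $\sigma=1,2$, be the polar tangent frame. For $z=(x,\xi,\sigma)$ define $\phi_z\in\mc H$ by
\[
\hat\phi_z(\bk)=F^{-1/2}\varphi\Big(\frac{\bk-F\xi}{F^{1/3}}\Big)e^{-\ii\bk\cdot x}\,\iota_{\bk/|\bk|}\,e_\sigma(\bk/|\bk|).
\]
Let $dz$ be $\nu^{-1}(F/2\pi)^3dx\,d\xi$, summed over $\sigma$.
\end{definition}

The measure $dz$ does not depend on $F$. By Plancherel's theorem,
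\begin{equation}\label{E:frame}
\nu\int|\langle\phi_z,f\rangle|^2dz=\|f\|^2,\qquad f\in\mc H .
\end{equation}
Call $z$ \emph{in-band} if $F|\xi|/2\pi$ lies in the band. Writing $\theta=\xi/|\xi|$ and $x=b+s\theta$ assigns a ray to $z$, and carries the in-band part of $dz$ to $d\gamma\,ds$. Put $z+t=(x+t\theta,\xi,\sigma)$. Since $|\bk|-\bk\cdot\theta=O(F^{-1/3})$ on the support of $\hat\phi_z$,
\begin{equation}\label{E:move}
U_0(t)\phi_z=\phi_{z+t}+o(1).
\end{equation}

\begin{definition}[Symbols]
A uniformly bounded family $Y=Y_F$ has \emph{symbol} $y(\gamma,s)$ if $\|Y\phi_z-y\phi_z\|\to0$ for almost every in-band $z$.
\end{definition}

Symbols add and multiply. If $Y$ is self-adjoint and $f$ is a bounded Borel function, continuous at $y(\gamma,s)$ for almost every ray, then $f(Y)$ has symbol $f(y)$ by the spectral theorem.

\begin{lemma}[Symbol of a terminal]\label{lem:symbol}
$P_i$ has symbol $1_{\Omega_i}$. If $Y$ has symbol $y$, then
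\begin{equation}\label{E:ms}
\int\|YP_i\phi_z-y1_{\Omega_i}\phi_z\|^2dz\to0,
\end{equation}
where $y1_{\Omega_i}$ is read as zero out of band. Consequently $\nu^{-1}\tr P_iYP_i\to\int_{\Omega_i}y$.
\end{lemma}

The next lemma adapts the method of semiclassical measures~\cite{Zworski}. It assumes nothing about rays inside the environment.

\begin{lemma}[Limit plan]\label{lem:plan}
Every sequence of environments, with $F\to\infty$, has a subsequence and a plan $m$ such that
\[
\nu^{-1}\|Y_2HY_1\|_\HS^2\to\int_{\Omega_1\times\Omega_2}y_1^2y_2^2\,dG_m
\]
whenever $Y_i$ is self-adjoint, commutes with $P_i$, and has symbol $y_i$.
\end{lemma}

\begin{lemma}[Beam control]\label{lem:control}
Let $B\subset(0,\infty)$ be a compact interval and $0<\kappa<1$. On $L^2(B_\omega\times\RR^2_y;\CC^2)$ consider finite products of the operators $e^{\ii\omega t}$, $t\in\RR$, and
\begin{equation}\label{E:gen}
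\exp\ii\zeta\big(\Delta_y/2\omega+\omega V(y)\big),\qquad\zeta>0 .
\end{equation}
Here $V=vI$ or $V=v(I-\kappa ee^T)$, with $0\le v\in C_c^\infty(\RR^2)$ and $e\in\RR^2$ a unit vector. Every multiplier of norm at most $1$ is a weak limit of such products.
\end{lemma}

\begin{lemma}[Finite model]\label{lem:finite}
Given $\delta>0$, there are finitely many disjoint cells $\Gamma_k\subset\Gamma$ of equal measure $\gamma_0$, a length $h>0$, and finite unions $\tilde\Omega_i$ of the boxes
\[
(k,j)=\Gamma_k\times[(j-\tfrac12)h,(j+\tfrac12)h),
\]
with $|\Omega_i\triangle\tilde\Omega_i|\le\delta$ and the following property.

Let $X(\zeta)=\sum_tX_t\zeta^t$ be any matrix Laurent polynomial with $L\times L$ blocks $X_t^{k'k}$ and $\|X(\zeta)\|\le1$ for $|\zeta|=1$. Let $\mathsf H$ have the block $X_{j'-j}^{k'k}$ in row $(k',j')\subset\tilde\Omega_2$ and column $(k,j)\subset\tilde\Omega_1$. Then for large $F$ some dielectric environment has
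\begin{equation}\label{E:close}
\sum_n(\sigma_n-\tilde\sigma_n)^2\le\delta\nu,
\end{equation}
where $\tilde\sigma_n$ are the singular values of a direct sum of $(1+o(1))\nu\gamma_0h/L$ copies of $\mathsf H$.
\end{lemma}

\section{Proofs}

\begin{IEEEproof}[Lemmas~\ref{lem:dim} and~\ref{lem:symbol}]
Drop the index $i$. For almost every $z$, the density $|\phi_z|^2$ is, up to $o(1)$ in $L^1$, a Schwartz approximate identity of width $F^{-1/3}$ centred at $x$. By the Lebesgue differentiation theorem and Fubini's theorem, for almost every $z$ and then almost every $t$,
\[
1_{Z(t)}\phi_{z+t}=1_{Z(t)}(x+t\theta)\,\phi_{z+t}+o(1).
\]
Together with \eqref{E:move}, this shows that $Q$ has symbol $q$. Hence $P$ has symbol $1_\Omega$. For fixed $z$ out of band, $Q\phi_z=P\phi_z=0$ once $F$ is large.

By \eqref{E:frame},
\[
\int\langle\phi_z,Q\phi_z\rangle dz=\nu^{-1}\tr Q=|Z|=\int q\,d\gamma\,ds .
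\]
So $\langle\phi_z,Q\phi_z\rangle$ converges in $L^1(dz)$, by Scheff\'e's lemma. Since $P\le Q/\mu$, the integrand of \eqref{E:ms} is at most a constant times $\langle\phi_z,Q\phi_z\rangle+1_\Omega$. It tends to zero almost everywhere, and \eqref{E:ms} follows.

Finally $\nu^{-1}\tr PYP=\int\langle P\phi_z,YP\phi_z\rangle dz\to\int_\Omega y$. The case $Y=I$ is Lemma~\ref{lem:dim}.
\end{IEEEproof}

\begin{IEEEproof}[Lemma~\ref{lem:plan}]
Put $k_F(z,z')=\sqrt\nu\,\langle\phi_{z'},K\phi_z\rangle$. Let $G_F$ be the measure on pairs of rays induced by the in-band part of $|k_F|^2dz\,dz'$. By \eqref{E:frame} and $\|K\|\le1$, both marginals of $G_F$ are at most $d\gamma\,ds$.

Pass to a vaguely convergent subsequence, with limit $G$. The bound on the marginals lets us approximate test functions in $L^1$. So the convergence also holds against products $f_1(\gamma,s)f_2(\gamma',s')$ of bounded measurable functions with bounded support.

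We use one principle twice. Changing $\phi_z$ by a vector $v_z$ changes a kernel of this kind, in $L^2(dz\,dz')$, by at most a constant times $(\int\|v_z\|^2dz)^{1/2}$. This is \eqref{E:frame} applied in $z'$. The same holds with $z$ and $z'$ exchanged.

First, $\nu^{-1}\|Y_2HY_1\|_\HS^2$ is the squared $L^2$ norm of
\[
\sqrt\nu\,\langle Y_2P_2\phi_{z'},KY_1P_1\phi_z\rangle .
\]
Apply \eqref{E:ms} on the right and then on the left. The limit is $\int_{\Omega_1\times\Omega_2}y_1^2y_2^2\,dG$.

Second, let $t>0$ and $|x|,|x'|<R_0-2t$. Packets concentrate in space, so \eqref{E:free} and \eqref{E:move} give
\begin{align*}
\phi_{z+t}&=U(t)\phi_z+o(1),\\
U(t)^*\mathrm T_d\phi_{z'+t}&=\mathrm T_d\phi_{z'}+o(1).
\end{align*}
These errors have bounds independent of the environment, and tend to zero in mean square by dominated convergence. Substitute the first relation, commute $U(t)$ with $U(\tau)$, and substitute the second. We obtain $k_F(z+t,z'+t)-k_F(z,z')\to0$ in $L^2$ on the in-band part of this region. Thus $G$ is locally invariant under simultaneous shifts of $s$ and $s'$ wherever $|x|,|x'|<R_0$.

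Since $R_0\ge5a$, this applies on the set
\[
|b|,|b'|\le a,\qquad|s|,|s'|<4a,\qquad|s'-s|\le2a .
\]
There $G$ has the form $m(d\gamma,d\gamma',dr)\,ds$ with $r=s'-s$. For each $|r|\le2a$ the set contains the whole range $|s|\le a$. Integrating over that range shows that the first marginal of $m$ is at most $d\gamma$. The range $|s'|\le a$ does the same for the second. So $m$ is a plan. Every ray of $\Omega_i$ has $|b+s\theta|\le a$, and hence $G=G_m$ on $\Omega_1\times\Omega_2$.
\end{IEEEproof}

\begin{IEEEproof}[Lemma~\ref{lem:control}]
We use the Lie algebra method of quantum control (see, e.g.,~\cite{BP}), for all frequencies at once. Let $\mc G$ be the strong closure of the products within the unitary group. It is a semigroup.

Replace $V$ by $V/\zeta$ and let $\zeta\to0$. This gives $e^{\ii\omega V}\in\mc G$. The factors $e^{\ii\omega t}$ and pointwise limits then give $e^{\ii\omega v}\in\mc G$ for every real measurable $v$. Using both $e$ and its perpendicular, we get $e^{\ii\omega v\,ee^T}\in\mc G$ for the same $v$. In particular $\mc G$ contains
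\[
\mc F=e^{-\ii\omega|y|^2/2}\,e^{\ii\Delta/2\omega}\,e^{-\ii\omega|y|^2/2},
\]
whose kernel is $(\omega/2\pi\ii)e^{-\ii\omega y\cdot y'}$. It also contains $\mc F^{-1}=\mc F^3$.

Let $\mathfrak g$ be the set of bounded self-adjoint multipliers $Y$ with $e^{\ii tY}\in\mc G$ for all real $t$. By the product formulas for sums and commutators, $\mathfrak a=\mathfrak g+\ii\mathfrak g$ is a complex Lie algebra. It is closed under bounded strong-$*$ limits, and under conjugation by elements invertible in $\mc G$.

It contains $\omega e^{\ii\xi\cdot y}N$ for every $\xi\in\RR^2$ and real symmetric $2\times2$ matrix $N$. Conjugating by $\mc F$, it contains $\omega\mathrm T_{\xi/\omega}N$, where $\mathrm T$ is translation in $y$.

For $Y\in\mathfrak a$ and a square $S\subset\RR^2$, conjugation by $e^{\ii\omega t1_S}$ produces
\[
1_SY1_S+1_{S^c}Y1_{S^c}+e^{\ii\omega t}1_SY1_{S^c}+e^{-\ii\omega t}1_{S^c}Y1_S .
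\]
Integrate in $t$ against the Fourier transform of $g\in C_c^\infty(0,\infty)$. Only the third term survives, so $g(\omega)1_SY1_{S^c}\in\mathfrak a$.

Now split $g$ by a fine partition of unity, and take $\xi=\omega_0y_0$ on the piece near $\omega_0$. Strong continuity of translation gives
\[
g(\omega)\,1_S\mathrm T_{y_0}1_{S^c}N\in\mathfrak a\qquad(y_0\in\RR^2).
\]
Let $S_j$ be the dyadic squares of one size, and let $E_{jk}$ translate $S_k$ onto $S_j$ and vanish on the other squares. We have shown $gE_{jk}N\in\mathfrak a$ for $j\ne k$. For distinct $j,k,l$,
\begin{align*}
[gE_{jl}N,E_{lk}N']&=gE_{jk}NN',\\
[gE_{jk}N,E_{kj}]&=g(E_{jj}-E_{kk})N .
\end{align*}
The first identity removes the restriction to symmetric $N$. The second, with $S_k$ receding to infinity, removes the restriction $j\neq k$.

The span of all $gE_{jk}N$, over all dyadic sizes, is a nondegenerate $*$-algebra. An operator commuting with it is multiplication by a scalar function of $(\omega,y)$ invariant under dyadic translations, hence by a function of $\omega$. By the bicommutant and Kaplansky density theorems, $\mathfrak g$ contains every bounded self-adjoint multiplier. So $\mc G$ contains every unitary multiplier.

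Finally, compress a contractive multiplier to a finite-dimensional subspace of $L^2(\RR^2;\CC^2)$, obtaining $Y(\omega)$. This is a corner of the unitary
\[
\begin{pmatrix}Y&(I-YY^*)^{1/2}\\(I-Y^*Y)^{1/2}&-Y^*\end{pmatrix}\oplus I .
\]
Letting the subspace grow completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Theorem~\ref{thm:synth}]
It suffices to approximate $\langle g,K_0f\rangle$ for finitely many $f,g$. By density we may take their patterns smooth and compactly supported inside $B\times\Sigma$. Here $B$ is a compact interval in $(0,\infty)$, and $\Sigma$ is a cap $\vartheta<\vartheta_0<\pi$ in the polar angle.

We build a collimator, a beam section and a second collimator, scaled by a large parameter $w$. The expansions are those of geometric optics~\cite{Rauch}. By Duhamel's formula, the error of an approximate solution of \eqref{E:maxwell} is bounded by a constant times its initial error plus the time integral of the $L^2$ norm of its residual.

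\emph{Step 1: a phase which makes the rays parallel.} Put $X=x/w$, $r=|X|$ and $\Phi_0=r-\chi(\log r)(r-X_3)$, with $\chi$ smooth and nondecreasing. Then
\begin{align*}
\partial_r\Phi_0&=1-(\chi+\chi')(1-\cos\vartheta),\\
r^{-1}\partial_\vartheta\Phi_0&=-\chi\sin\vartheta .
\end{align*}
Follow the gradient lines issuing from a cap slightly larger than $\Sigma$, and fix a small $\beta>0$. Let $\chi=0$ for $r\le2$, and let it rise to $\beta$ with slope at most $\beta$. Along the lines $r$ increases and $d\vartheta/d\log r\le-\chi\sin\vartheta$. Hold $\chi=\beta$ until every line has $\vartheta\le\beta$. Then raise $\chi$ to $1$ with slope at most $1$.

On the resulting tube of lines, $|\nabla\Phi_0|=1+O(\beta)$. Also $\Phi_0=r$ at the start and $\Phi_0=X_3$ at the end. Let $\Phi=\lambda(\Phi_0)$, where $\lambda$ is the identity below $3/2$, $1\le\lambda'\le1+O(\beta)$, and $\lambda'=1$ eventually. We may choose $\lambda$ so that $|\nabla\Phi|\ge1$ on the tube. For small $\beta$ we also have $|\nabla\Phi|^2\le\epsilon_g$.

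Set $\epsilon=|\nabla\Phi|^2$ on the lines from $\Sigma$, and cut $\epsilon-1$ off inside the larger tube. This collimator lies in $3/2\le|X|\le\ell-1$ for some $\ell$. Take $\ell$ so large that $\nabla\Phi=e_3$ on the tube for $X_3\ge\ell-1$. Let $\Phi_1$ be the value of $\Phi$ at $X_3=\ell$.

\emph{Step 2: passage through the collimator.} Up to time $w$ the field is free, up to $o(1)$, and is given by \eqref{E:far}. For $w\le t\le w\Phi_1$ try
\[
\Psi=w^{-1}(u_0+w^{-1}u_1)(X,s),\qquad s=w\Phi(X)-t .
\]
The symmetric matrix $\mc L=A(\nabla\Phi)-M$ has the two-dimensional kernel $\{(\bE,\nabla\Phi\times\bE):\bE\perp\nabla\Phi\}$. Let $\mathsf P$ project onto it. The two leading orders require
\[
\mathsf Pu_0=u_0,\qquad\mc L\,\partial_su_1+A(\nabla_X)u_0=0 .
\]
The second equation is solvable when $\mathsf PA(\nabla_X)u_0=0$. A direct calculation gives
\[
\mathsf PA(\xi)\mathsf P=\frac{2\,\xi\cdot\nabla\Phi}{1+\epsilon}\,\mathsf P .
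\]
So the condition is a linear ordinary differential equation along the gradient lines, with coefficients independent of $s$. Solve it with $u_0=\iota_\theta p$ on $|X|=1$. Both $u_0$ and $u_1$ are Schwartz in $s$, since $0\notin B$. We may therefore cut them off to $1/2<\Phi<\Phi_1+1$. The residual has norm $O(w^{-2})$ and acts for time $O(w)$.

At time $w\Phi_1$ the field is thus, up to $o(1)$, the beam
\begin{equation}\label{E:beam}
w^{-1}\iota_{e_3}(Sf)(x_3-w\ell,\,y),\qquad y=(x_1,x_2)/w .
\end{equation}
Here $S$ acts on patterns by a linear map independent of $\omega$, and $Sf$ is smooth and compactly supported in $(\omega,y)$. Conservation of energy makes $S$ an isometry on patterns supported in $\Sigma$.

\emph{Step 3: the beam section.} Take a product $\mc W$ of operators \eqref{E:gen}, with $\kappa=1-1/\epsilon_g$, whose parameters $\zeta$ sum to $\zeta_*>0$. Starting at $x_3=w\ell$, place one layer of thickness $w^2\zeta$ for each factor.

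A laminate has as effective permittivity the harmonic mean along its normal $e$ and the arithmetic mean across it. With dielectric fraction $2v(y)/((\epsilon_g-1)w^2)$ this is
\[
\epsilon=I+2w^{-2}v(y)(I-\kappa ee^T)+O(w^{-4}).
\]
Give the layer this permittivity, with $e=e_3$ if $V=vI$ and $e$ transverse otherwise. Write $\iota=\iota_{e_3}$. Then $M=I+w^{-2}M_1+O(w^{-4})$ with $\iota^*M_1\iota=V$.

Restart the clock at \eqref{E:beam}, and try
\[
\Psi=w^{-1}(\psi_0+w^{-1}\psi_1+w^{-2}\psi_2)(s,y,\zeta),
\]
with $s=x_3-w\ell-t$ and $\zeta=t/w^2$. After Fourier transformation in $s$, and with $\mc L=\ii\omega(A(e_3)-I)$, we need
\begin{gather*}
\mc L\psi_0=0,\qquad\mc L\psi_1+A(\nabla_y)\psi_0=0,\\
\mc L\psi_2+A(\nabla_y)\psi_1+(\partial_\zeta-\ii\omega M_1)\psi_0=0 .
\end{gather*}
For transverse $\xi$ one has $A(e_3)A(\xi)\iota=0$ and $\iota^*A(\xi)^2\iota=|\xi|^2/2$. So $\psi_0=\iota u$ and $\psi_1=(\ii\omega)^{-1}A(\nabla_y)\psi_0$ solve the first two equations. The third is solvable exactly when
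\[
\partial_\zeta u=\ii(\Delta_y/2\omega+\omega V)u .
\]
We use the $V$ of the layer containing the pulse centre $s=0$. All derivatives of $u$ in $\omega$ and $y$ stay in $L^2$, so the pulse decays rapidly in $s$.

The residual is $O(w^{-3})$, apart from the contribution of the pulse outside that layer. This contribution is $O(w^{-2})$ always, and $o(w^{-2})$ unless $\zeta$ is a junction. The collimators are at distance at least $w$ from the centre, and the correctors jump by $o(1)$ at junctions. Over time $w^2\zeta_*$ the total error is $o(1)$. The beam leaves with profile $\mc WSf$. The layers do not disturb Step~2, since their contrast is $O(w^{-2})$.

\emph{Step 4: the receiver.} Put $d=(2w\ell+w^2\zeta_*)e_3$, and add the image of the collimator under $x\mapsto d-x$. If $\Psi$ solves \eqref{E:maxwell}, then $\overline{\Psi(d-x,-t)}$ solves it in the inverted medium. This symmetry preserves $\mc H$ and the support of patterns.

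By Step~2, $U(-w\Phi_1)\mathrm T_dg$ is therefore, up to $o(1)$, a beam at the end of the last layer. Its profile is $S'g$, for another frequency-independent isometry $S'$. With $\tau=2w\Phi_1+w^2\zeta_*-t_0$ we get
\[
\langle g,Kf\rangle\to\langle S'g,e^{\ii\omega t_0}\mc WSf\rangle\qquad(w\to\infty).
\]
By Lemma~\ref{lem:control} we may choose $e^{\ii\omega t_0}\mc W$ weakly close to $S'K_0S^*$, with $K_0$ compressed to $B\times\Sigma$. Do so, and fix a large $w>R_0$.

\emph{Step 5: a single material.} We use two facts from homogenization~\cite[Ch.~2]{Allaire},~\cite{Tartar}.
\begin{itemize}
\item A tensor field on a bounded open set, whose values are effective tensors of mixtures of $1$ and $\epsilon_g$, is an $H$-limit of fields $\epsilon_j\in\{1,\epsilon_g\}$. Laminates are such values, and so is every scalar in $[1,\epsilon_g]$.
\item For such a sequence, suppose $\bE_j\rightharpoonup\bE$ in $L^2$, with $\operatorname{curl}\bE_j$ and $\operatorname{div}\epsilon_j\bE_j$ precompact in $H^{-1}_{\rm loc}$. Then $\epsilon_j\bE_j\rightharpoonup\epsilon\bE$.
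\end{itemize}
Apply the first to our medium, keeping vacuum within distance $w$ of both terminals. Replace $f$ and $g$ by smooth cutoffs supported in $|x|<w$. The resulting error is small uniformly in $j$.

The Laplace transforms of the solutions satisfy $\lambda M_j\Psi_j+A(\nabla)\Psi_j=f$ for $\lambda>0$. Hence $\Psi_j$ and $\operatorname{curl}\bE_j$ are bounded in $L^2$, and $\operatorname{div}\epsilon_j\bE_j$ does not depend on $j$. By the second fact, $\Psi_j$ converges weakly to the unique solution for $\epsilon$.

The functions $t\mapsto\langle\mathrm T_dg,U_j(t)f\rangle$ are uniformly bounded and uniformly Lipschitz, and their Laplace transforms converge. So they converge pointwise to the corresponding function for $\epsilon$. Take $t=\tau$ and $j$ large.
\end{IEEEproof}

\begin{IEEEproof}[Lemma~\ref{lem:finite}]
Use the equal-area coordinates $u\in[0,1)^2$ on the sphere, with $u_1=(1-\cos\vartheta)/2$ and $2\pi u_2$ the azimuth. Put $v_l=b\cdot\partial\theta/\partial u_l$. Then $d\gamma=du\,dv/4\pi$. For an integer $p$, a cell is the product of grid squares of side $1/p$ in $u$ and in $v$. Thus $\gamma_0=1/(4\pi p^4)$.

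Fix a small $\delta'$. Choose $p$, finitely many cells, and finite unions of bounded intervals $I_{ik}$, so that $\Omega_i'=\bigcup_k\Gamma_k\times I_{ik}$ has $|\Omega_i\triangle\Omega_i'|<\delta'$. Let $\tilde\Omega_i$ be the union of the boxes contained in $\Omega'_i$.

Divide the $\omega$-axis into bins of width $2\pi/h$, and keep those inside the band. For each bin and each $u$-square take the normalized patterns supported there and proportional to
\[
e^{-\ii\omega jh}\,e^{-2\pi\ii p\,n\cdot u}\,e_\sigma,\qquad j\in\mathbb Z,\ n\in\mathbb Z^2 .
\]
They are orthonormal. In a bin with centre $\bar\omega$ put $\ell=\lceil\bar\omega/(2\pi p^2)\rceil$. Assign the pattern to the box $(k,j)$, where $\Gamma_k$ has the given $u$-square and the $v$-square with index $\lfloor n/\ell\rfloor$. Each box receives $2\ell^2$ patterns per bin, and in total
\[
N=\sum_{\rm bins}2\ell^2=(1+o(1))\,\nu\gamma_0h .
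\]
Let $\tilde P_i$ project onto the patterns of $\tilde\Omega_i$, and $E_k$ onto those of cell $k$ for all $j$. Let $D_I$ be the compression to $\mc H$ of multiplication of the waveform by $1_I(s)$.

On the pattern of $\phi_z$, the operator $\ii\partial_\omega$ acts as $s$ with error $O(F^{-1/3})$. Likewise $\ii\partial_u$ acts as $F|\xi|v$ with error $O(F^{2/3})$. For almost every $z$ the pattern is eventually supported inside one $u$-square. By Chebyshev's inequality, $D_I$ has symbol $1_I(s)$ and $E_k$ has symbol $1_{\Gamma_k}$. So $P_i'=\sum_kE_kD_{I_{ik}}E_k$ has symbol $1_{\Omega_i'}$, and $0\le P_i'\le I$.

A pattern in box $(k,j)$ has energy density $h^{-1}\operatorname{sinc}^2(s/h-j)$ in $s$. Summing over $j$ gives $\nu^{-1}\tr P'_i\to|\Omega'_i|$. By Lemma~\ref{lem:symbol},
\begin{align*}
\|P_i-P_i'\|_\HS^2&\le\tr P_i+\tr P_i'-2\tr P_iP_i'\\
&=\nu\,(|\Omega_i\triangle\Omega_i'|+o(1)).
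\end{align*}
The same densities show that $\lim_F\nu^{-1}\tr\tilde P_iP_i'$ tends to $|\Omega_i'|$ as $h\to0$, as does $|\tilde\Omega_i|$. Apply the inequality above to $\tilde P_i-P'_i$ and fix a small $h$. For large $F$ we get $\|P_i-\tilde P_i\|_\HS^2\le2\delta'\nu$, and also $|\Omega_i\triangle\tilde\Omega_i|\le2\delta'$.

In each bin, split the $2\ell^2$ spatial modes of every cell into numbered groups of $L$. This leaves $O(F)$ modes over in all. Let $K_0$ act as $X(e^{-\ii\omega h})$ on each collection of equally numbered groups, and as zero elsewhere. It is a contractive multiplier, and $\tilde P_2K_0\tilde P_1$ is a direct sum of $(1+o(1))N/L$ copies of $\mathsf H$. Moreover
\[
\|P_2K_0P_1-\tilde P_2K_0\tilde P_1\|_\HS^2\le8\delta'\nu .
\]
For each $F$ the $P_i$ have finite rank. So Theorem~\ref{thm:synth} gives a dielectric environment with $H$ arbitrarily close to $P_2K_0P_1$. Take $\delta'=\delta/9$. Mirsky's inequality for singular values gives \eqref{E:close}.
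\end{IEEEproof}

\begin{IEEEproof}[Theorem~\ref{thm:main}]
Lemma~\ref{lem:plan} with $Y_i=I$ gives the upper bound in \eqref{E:sum}. The upper bound in \eqref{E:count} follows at once.

For the lower bounds fix a plan $m$ and $\delta>0$, and apply Lemma~\ref{lem:finite}. Define
\begin{equation}\label{E:discrete}
m_{kk't}=\frac1{\gamma_0}\int_{\Gamma_k\times\Gamma_{k'}\times\RR}\big(1-|r/h-t|\big)_+\,dm .
\end{equation}
The sums over $(k',t)$ and over $(k,t)$ are at most $1$. Also
\begin{equation}\label{E:box}
G_m\big((k,j)\times(k',j+t)\big)=\gamma_0h\,m_{kk't}.
\end{equation}
We keep only the finitely many $t$ which join a box of $\tilde\Omega_1$ to a box of $\tilde\Omega_2$.

Let $n_{kk't}$ count the $j$ with $(k,j)\subset\tilde\Omega_1$ and $(k',j+t)\subset\tilde\Omega_2$. The marginals of $G_m$ are at most $d\gamma\,ds$, so
\[
\gamma_0h\sum m_{kk't}\,n_{kk't}\ge G_m(\Omega_1\times\Omega_2)-2\delta .
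\]
Move the mass of each pair $(k,k')$ to its best $t$. A doubly substochastic matrix is a convex combination of partial permutations. Hence some partial matching of cells, with one shift for each matched pair, does at least as well.

That matching defines a contraction $X(\zeta)$ with $L=1$. Its matrix $\mathsf H$ is a partial isometry, whose rank is the sum of the matched $n_{kk't}$. By \eqref{E:close}, at most $\delta\nu/(1-\sqrt\eta)^2$ of the unit singular values correspond to gains below $\eta$. Let $\delta\to0$ and optimize over $m$ to get \eqref{E:count}. Letting $\eta\to1$ gives \eqref{E:sum}.
\end{IEEEproof}

\begin{IEEEproof}[Corollary~\ref{cor}]
For convex $Z_i$, the chord length $q_i$ is concave in $s$ on its support, so the windows are intervals. Two intervals overlap in at most
\[
\min(\ell_1,\ell_2)=\int_0^\infty1_{\ell_1>u}\,1_{\ell_2>u}\,du .
\]
Integrating against a plan gives ``$\le$'' in \eqref{E:convex}. Equality is obtained by coupling the lines in decreasing order of $\ell_1$ and $\ell_2$, and aligning the midpoints of the windows.

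For a sphere, as $\mu\to0$, $\ell_i$ increases to $T_i+2(R_i^2-|b|^2)^{1/2}$ on $|b|<R_i$, and is zero elsewhere. This is the length of the axial chord of $C_i$ at offset $b$. Both lengths decrease with $|b|$, so \eqref{E:convex} tends to $\int\min(\ell_1,\ell_2)\,db=\vol(C_1\cap C_2)$.

That volume equals $\vol C_1$ exactly when $C_1\subset C_2$. The support function of $C_i$ is $R_i+\frac12T_i|\cos\vartheta|$, which gives \eqref{E:order}.
\end{IEEEproof}

\begin{IEEEproof}[Theorem~\ref{thm:mi}]
\emph{(a)} The lower bound follows from \eqref{E:count}, using equal powers and letting $\eta\to1$. For the upper bound let $c_1x+c_0$ be the tangent to $\log(1+x)$ at $x=\rho$. We claim that
\begin{equation}\label{E:tangent}
\log(1+pg)\le c_1p+c_0g\qquad(p\ge0,\ 0<g\le1).
\end{equation}
Put $x=pg$ and $x_0=c_0/c_1=(1+\rho)\log(1+\rho)-\rho$. Since $\rho\le\rho_*$, we have $x_0\le\rho$. If $x\ge x_0$ then
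\[
c_1x/g+c_0g\ge c_1x+c_0\ge\log(1+x).
\]
If $x<x_0$, use that $\log(1+x)/\sqrt x$ increases on $(0,\rho_*]$ and that $\log(1+x_0)\le2c_0$. This gives
\[
\log(1+x)\le2\sqrt{c_0c_1x}\le c_1x/g+c_0g .
\]
So \eqref{E:tangent} holds. Capacity is attained by allocating power to the singular modes. Summing \eqref{E:tangent} over them and using \eqref{E:sum} gives
\[
\mc C^*(\rho\nu\mc T)\le\nu\mc T(c_1\rho+c_0)+o(\nu),
\]
which is the claim.

\emph{(b), upper bound.} We rescale both ends of the channel, as in matrix scaling bounds for permanents~\cite{LSW}. Take environments approaching $\limsup\mc I^*/\nu$, and the plan $m$ of Lemma~\ref{lem:plan}. For bounded continuous $\alpha(\gamma,s)\ge0$ put
\[
\operatorname{Op}(\alpha)=\nu\int\alpha\,\phi_z\phi_z^*\,dz .
\]
By \eqref{E:frame},
\[
\|(\operatorname{Op}(\alpha)-\alpha(z))\phi_z\|^2\le\nu\!\int\!|\alpha(z')-\alpha(z)|^2|\langle\phi_{z'},\phi_z\rangle|^2dz'.
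\]
The probability density $\nu|\langle\phi_{z'},\phi_z\rangle|^2$ concentrates at $z$, so $\operatorname{Op}(\alpha)$ has symbol $\alpha$.

Let $B_i=P_i\operatorname{Op}(\alpha_i)P_i\ge0$ and $H'=e^{-B_2/2}He^{-B_1/2}$. For $B,Y\ge0$,
\[
I+e^{B/2}Ye^{B/2}\le e^{B/2}(I+Y)e^{B/2}.
\]
Use this at each end, together with $\det(I+YY^*)=\det(I+Y^*Y)$ and $\log(1+x)\le x$:
\[
\log\det(I+\rho H^*H)\le\tr B_1+\tr B_2+\rho\|H'\|_\HS^2 .
\]
By Lemmas~\ref{lem:symbol} and~\ref{lem:plan}, the right side divided by $\nu$ tends to the expression in braces in \eqref{E:J}. That expression is continuous in $\alpha_i$ for the $L^1$ norm, so continuous $\alpha_i$ suffice for the infimum.

\emph{(b), lower bound.} Fix $m$ and $\delta$, and use Lemma~\ref{lem:finite} and \eqref{E:discrete}. Give the blocks $X_t^{k'k}$ independent circular Gaussian entries of variance $m_{kk't}/L$, and let $L\to\infty$.

For fixed $|\zeta|=1$, the entries of $X(\zeta)$ are independent. Their variances are at most $1/L$, with row and column sums at most $1$. Such a Gaussian matrix, of size $O(L)$, has norm at most $2+o(1)$ in probability~\cite{BBvH}. The same holds for each $X_t$, so a finite net makes the bound uniform in $\zeta$. Since $30>4e^2$, the polynomial $eX/\sqrt{30}$ is a contraction with probability tending to one. Using it at power $\rho$ is the same as using $X$ at power $\rho'=e^2\rho/30$.

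For boxes $x=(k,j)\subset\tilde\Omega_1$ and $y=(k',j')\subset\tilde\Omega_2$, put $g_{xy}=m_{k,k',j'-j}$. The blocks of $\mathsf H$ are repeated, and we first check that this does not affect the limit. Write
\[
\mathsf H=\sum_\beta\sqrt{m_\beta}\,S_\beta\otimes Y_\beta,\qquad\beta=(k,k',t).
\]
The $S_\beta$ are partial permutations of boxes, and the $Y_\beta$ are independent Gaussian matrices with entry variance $1/L$. The moments of $\mathsf H^*\mathsf H$ converge in probability to sums over non-crossing pairings~\cite{ROBS}. Each term is computed from the identity by taking products and applying the maps
\[
D\mapsto\sum_\beta m_\beta S_\beta DS_\beta^*,\qquad D\mapsto\sum_\beta m_\beta S_\beta^*DS_\beta .
\]
These preserve diagonal matrices, and act on them through $(g_{xy})$ alone. The limiting spectrum is therefore that of a matrix with independent entries of variance $g_{xy}/L$.

For that model~\cite[Thm.~4.1]{HLN}, $L^{-1}\log\det(I+\rho'\mathsf H^*\mathsf H)$ tends to
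\[
\Lambda=\sum_x\log u_x+\sum_y\log v_y-n,\qquad n=\rho'\sum_{x,y}\frac{g_{xy}}{u_xv_y},
\]
where $u,v$ are the positive solution of
\[
u_x=1+\rho'\sum_y\frac{g_{xy}}{v_y},\qquad v_y=1+\rho'\sum_x\frac{g_{xy}}{u_x}.
\]
These equations give $n=\sum_x(1-1/u_x)=\sum_y(1-1/v_y)$. Put $\alpha_1(x)=\log u_x-1+1/u_x\ge0$, and define $\alpha_2(y)$ from $v_y$ in the same way. Then $e^{-\alpha_1-\alpha_2}\le e^2/(u_xv_y)$, and so
\[
\sum_x\alpha_1+\sum_y\alpha_2+\frac{\rho}{30}\sum_{x,y}g_{xy}e^{-\alpha_1-\alpha_2}\le(\Lambda-n)+n=\Lambda .
\]
By \eqref{E:box}, $\gamma_0h\Lambda$ is at least the infimum in \eqref{E:J} for the plan $m$, the sets $\tilde\Omega_i$ and the power $\rho/30$. Replacing $\tilde\Omega_i$ by $\Omega_i$ raises that infimum by at most $2\rho\delta$, as one sees by extending $\alpha_i$ by zero.

Fix a large $L$ and a realization which satisfies the norm bound and is close to the limit $\Lambda$. Apply Lemma~\ref{lem:finite}. By \eqref{E:close} and the Cauchy--Schwarz inequality, passing to the dielectric environment changes the log-determinant by $O(\rho\sqrt\delta\,\nu)$. Let $\delta\to0$ and optimize over $m$.

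\emph{(c)} Put $D=\min_i|\Omega_i|$. For $\rho\ge1$, take the weight $\log\rho$ on the smaller set and $0$ on the other. This gives $\mc J\le D\log\rho+\mc T$.

Conversely, let $m$ be a small multiple of the product measure on $\{|b|,|b'|\le a,\ |r|\le2a\}$. Then $G_m$ is uniform on $\Omega_1\times\Omega_2$, with some mass $m_0>0$. Let $x$ be the sum of the averages of $\alpha_1$ and $\alpha_2$. By Jensen's inequality, the expression in \eqref{E:J} is at least
\[
Dx+\rho m_0e^{-x}\ge D\log(e\rho m_0/D).
\]
This proves (c).
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{HA} L.~W. Hanlen and T.~D. Abhayapala, ``Space-time-frequency degrees of freedom: Fundamental limits for spatial information,'' arXiv:cs/0701056, 2007.
\bibitem{Shannon} C.~E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE}, vol.~37, 1949.
\bibitem{Poon} A.~S.~Y. Poon, R.~W. Brodersen and D.~N.~C. Tse, ``Degrees of freedom in multiple-antenna channels: A signal space approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
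\bibitem{Bashar} F.~Bashar, S.~M.~A. Salehin and T.~D. Abhayapala, ``Band limited signals observed over finite spatial and temporal windows: An upper bound to signal degrees of freedom,'' arXiv:1405.2163, 2014.
\bibitem{Franc} M.~Franceschetti, ``On Landau's eigenvalue theorem and information cut-sets,'' arXiv:1405.1761, 2014.
\bibitem{Lemoult} F.~Lemoult, G.~Lerosey, J.~de Rosny and M.~Fink, ``Manipulating spatiotemporal degrees of freedom of waves in random media,'' \emph{Phys. Rev. Lett.}, vol.~103, 2009.
\bibitem{Miller00} D.~A.~B. Miller, ``Communicating with waves between volumes: Evaluating orthogonal spatial channels and limits on coupling strengths,'' \emph{Appl. Opt.}, vol.~39, 2000.
\bibitem{GB} M.~Gustafsson and Y.~Brick, ``Spatial degrees of freedom and channel strength for antenna systems,'' arXiv:2603.28749, 2026.
\bibitem{CMG} Y.~Chen, S.~Maci and M.~Gustafsson, ``Geometrical estimation of electromagnetic degrees of freedom in reflecting environments,'' arXiv:2611.27615, 2026.
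\bibitem{ZHM} H.~Zhang, C.~W. Hsu and O.~D. Miller, ``Scattering concentration bounds: Brightness theorems for waves,'' \emph{Optica}, vol.~6, 2019.
\bibitem{Molesky} S.~Molesky \emph{et al.}, ``$\mathbb T$-operator limits on optical communication: Metaoptics, computation, and input-output transformations,'' arXiv:2102.10175, 2021.
\bibitem{Morizur} J.-F. Morizur \emph{et al.}, ``Programmable unitary spatial modes manipulation,'' arXiv:1005.3366, 2010.
\bibitem{Miller13} D.~A.~B. Miller, ``Self-configuring universal linear optical component,'' arXiv:1303.4602, 2013.
\bibitem{Li} J.~Li \emph{et al.}, ``Massively parallel universal linear transformations using a wavelength-multiplexed diffractive optical network,'' arXiv:2208.10362, 2022.
\bibitem{Landau} H.~J. Landau, ``On Szeg\H{o}'s eigenvalue distribution theorem and non-Hermitian kernels,'' \emph{J. Anal. Math.}, vol.~28, 1975.
\bibitem{Do} H.~Do, N.~Lee and A.~Lozano, ``Reconfigurable ULAs for line-of-sight MIMO transmission,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, 2021.
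\bibitem{LP} P.~D. Lax and R.~S. Phillips, \emph{Scattering Theory}. Academic Press, 1967.
\bibitem{Zworski} M.~Zworski, \emph{Semiclassical Analysis}. AMS, 2012.
\bibitem{BP} K.~Beauchard and E.~Pozzoli, ``Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms,'' arXiv:2410.02383, 2024.
\bibitem{Rauch} J.~Rauch, \emph{Hyperbolic Partial Differential Equations and Geometric Optics}. AMS, 2012.
\bibitem{Allaire} G.~Allaire, \emph{Shape Optimization by the Homogenization Method}. Springer, 2002.
\bibitem{Tartar} L.~Tartar, \emph{The General Theory of Homogenization}. Springer, 2009.
\bibitem{LSW} N.~Linial, A.~Samorodnitsky and A.~Wigderson, ``A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents,'' \emph{Combinatorica}, vol.~20, 2000.
\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo and R.~van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol.~234, 2023.
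\bibitem{ROBS} R.~Rashidi Far, T.~Oraby, W.~Bryc and R.~Speicher, ``On slow-fading MIMO systems with nonseparable correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{HLN} W.~Hachem, P.~Loubaton and J.~Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, vol.~17, 2007.
\end{thebibliography}

\end{document}
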